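\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\target}{\mathfrak{f}}
\newcommand{\NNfct}{\mathcal{N}_{\theta}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Red}{\mathcal{R}_{\target}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}

\title{\Large{\bfseries{Gradient descent can provably converge to saddle points \\ in the training of deep ReLU networks}}}
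\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomly initialized gradient descent avoids strict saddle points.
Deep networks also have nonstrict ones, but one may hope that these are harmless for generic data.
We show that this hope is false.
For every sufficiently wide, fully connected rectified linear unit (ReLU) architecture with scalar input and output and at least six hidden layers, there is an open set of target functions for which gradient descent converges to a saddle point from an open set of initializations.
This holds for the true loss and for the empirical loss on every sufficiently dense sample, it occurs where the loss is twice continuously differentiable, and it extends to stochastic gradient descent.
The result follows from a universality theorem: every rational polynomial singularity appears in the loss, up to any prescribed order, and cannot be removed by perturbing the data.
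Depth is necessary.
We prove that the least-squares loss of every quadratic model is a Morse--Bott function for almost all labels.
Hence, for shallow ReLU networks and almost all labels, gradient descent almost surely avoids all saddle points of the empirical loss away from its kinks.
\end{abstract}


\section{Introduction}

A basic question about the training of neural networks is whether gradient descent, when it converges, converges to a local minimum.
The answer is well understood as far as {\itshape strict} saddle points are concerned, that is those at which the Hessian has a negative eigenvalue.
They are avoided almost surely in the presence of suitable noise; \cite{Pemantle1990,GeHuangJinYuan2015}.
A random initialization has the same effect; \cite{LeeSimJorRecht2016,PanPil2017}.
Cheridito, Jentzen, and Rossmannek \cite{CheJenRos} weakened the regularity assumptions behind the latter result so that it applies to ReLU networks.
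For shallow networks with scalar input and an affine target function, they verified strictness of most saddle points, and they pointed to the lack of an understanding of saddle points in more general networks.
Recent extensions of the theory cover wider classes of algorithms, but still concern strict saddle points; \cite{MusBou2026,QiuMaMilZha2026}.

Deep networks do have nonstrict saddle points; \cite{Kawaguchi2016,AchMalGer2024,Cooper2020}.
The standard examples arise from layers whose weights vanish or lose rank, and they resemble the function $xyz$ at the origin.
Such points need not be an obstacle.
Indeed, Achour, Hryniewicz, and Westdickenberg \cite{AchHryWes2025} proved that the gradient flow avoids a class of nonstrict saddle points that contains this model.
The function $x^3$ behaves differently, since its saddle point attracts a whole half-line.
Cooper \cite{Cooper2020}, who worked with smooth activations, asked which of the problematic kinds of degenerate critical points actually occur in the loss of a network.
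There are two reasons to expect that the kind $x^3$ does not occur for ReLU networks with generic data.
First, it is unstable: the function $x^3+\epsilon x$ has no degenerate critical point for $\epsilon \ne 0$.
Secondly, on an activation region the output of a network is affine in each single parameter, so no parameter is ever raised to a power; \cite{LauBre2018}.

We show that, nevertheless, every singularity with rational coefficients occurs up to any prescribed order, and that it does so for an open set of data.
Let us fix the setting.
We call a fully connected ReLU architecture {\itshape $N$-large} if it has scalar input and output, at least six hidden layers, and at least $N$ neurons in each hidden layer.
The vector $\theta \in \R^d$ collects all weights and biases, all of which are trained, and $\NNfct$ denotes the realization.
Given a probability measure $\mu$ on $[0,1]$ and a target function $\target \in C([0,1],\R)$, the loss is
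\begin{equation*}
	\Loss(\theta) = \int_{[0,1]} (\NNfct(x)-\target(x))^2 \, \mu(dx).
\end{equation*}
We call $\mu$ {\itshape $\delta$-admissible} if it has a continuous positive density (the true loss) or if its support is finite and meets every open subinterval of $[0,1]$ of length $\delta$ (the empirical loss).
The space $C([0,1],\R)$ carries the supremum norm.
In the empirical case, an open set of target functions yields an open set of labels.

\begin{theorem}
\label{intro_universality_thrm}
	Let $p,K \in \N$ and let $P \in \Q[t_1,\dots,t_p]$ have no terms of degree less than three.
Then, there exist $N \in \N$, $\delta \in (0,\infty)$, and a function $Q$, analytic near $0 \in \R^p$ with $Q(t) = P(t) + O(\norm{t}^{K+1})$, such that for every $N$-large architecture and every $\delta$-admissible $\mu$ there is a nonempty open set $\U \subseteq C([0,1],\R)$ with the following property.
Let $\target \in \U$ and, if $\mu$ has a density, assume that this density and $\target$ are smooth.
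Then, there are a critical point $\theta^\circ$ of $\Loss$, smooth coordinates $(v,t,w)$ centered at $\theta^\circ$, and a smooth function $g$ with $g(0) = 0 < g'(0)$ such that
\begin{equation*}
	\Loss = \Loss(\theta^\circ) + \norm{v}^2 + g(Q(t)).
\end{equation*}
\end{theorem}

For example, the choice $P(t) = t^k$, $K = k \geq 3$ gives $\Loss = \Loss(\theta^\circ) + \norm{v}^2 + s^k$ after a change of the variable $t$.
If $k$ is even, this is a local minimum that is flat to order $k-1$ in a direction transversal to the set of minimizers.
If $k$ is odd, it is a saddle point whose derivatives of order less than $k$ are those of a local minimum.
Thus, even for generic data, no optimality condition of a fixed order, such as the third-order condition of \cite{AnaGe2016}, excludes all saddle points of all ReLU networks.
The case $k=3$ leads to our main result.

\begin{theorem}
\label{intro_saddle_thrm}
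	There exist $N \in \N$ and $\delta \in (0,\infty)$ such that for every $N$-large architecture and every $\delta$-admissible $\mu$ there is an open set $\U \subseteq C([0,1],\R)$, which contains realizations of this architecture, with the following property.
For every $\target \in \U$, there are a nonempty open set $O \subseteq \R^d$ and $\bar\gamma \in (0,\infty)$ such that, for all $\theta_0 \in O$ and $\gamma \in (0,\bar\gamma]$, the sequence $\theta_{k+1} = \theta_k - \gamma \nabla\Loss(\theta_k)$ remains in an open set on which $\Loss$ is twice continuously differentiable and converges to a saddle point of $\Loss$ in that set.
\end{theorem}

In particular, under any initialization with a positive density, gradient descent converges to a saddle point with positive probability.
Neither a small perturbation of the target, nor a larger sample, nor a smaller stepsize prevents this.
The failure is not caused by the kink of the activation: in the empirical case, no preactivation vanishes at a data point, either along the trajectory or in the limit.
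Corollary \ref{SGD_cor} extends the result to stochastic gradient descent with decaying stepsizes, also if isotropic noise is added to the gradients.
Leaky ReLU networks and higher input dimensions are treated in Section \ref{section_variants}.

Shallow networks behave in the opposite way.
Theorem \ref{shallow_thrm} states that, for one hidden layer, arbitrary input and output dimensions, and almost all labels, every saddle point of the empirical loss at which no preactivation vanishes is strict, and is hence avoided.
We derive this from a result about arbitrary quadratic models, which also covers phase retrieval and matrix recovery, the other two applications discussed in \cite{CheJenRos}.
For shallow networks with scalar output, an analysis of the stationary points including the nonsmooth ones was given in \cite{WuSimGed2025}.

The idea behind Theorem \ref{intro_universality_thrm} is the following.
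We build a network that composes three piecewise affine maps $\R \to \R^q \to \R \to \R$.
The pieces of the second map have linear parts $\ell_1,\dots,\ell_n$, and among the slopes of the third map are numbers $\beta_1,\dots,\beta_E$.
Most combinations of pieces are invisible because the last hidden layer is inactive where they occur.
We arrange that the realization depends on $\ell$ and $\beta$ only through the numbers $\rho_e(\ell) \beta_e / \beta_{e+1}$, where $e$ runs through a cycle and each $\rho_e$ is a ratio of two determinants of our choice.
By varying $\beta$, one can adjust these numbers freely except for their product.
Therefore, $\ell$ matters only through the single function $\psi(\ell) = \sum_e \log |\rho_e(\ell)|$.
This function is determined by the activation patterns, which are discrete objects, so a perturbation of the data cannot unfold its singularities.
It remains to show that functions of this form have arbitrary singularities.

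Theorem \ref{intro_universality_thrm} is in the spirit of the universality theorems of Mn\"ev \cite{Mnev1988} and Vakil \cite{Vakil2006}, although its proof does not use them.
For networks, it is known that low-dimensional slices of the loss can approximate arbitrary patterns \cite{CzaOsiPasJad2019}, and that systems of polynomial equations can be encoded in the problem of fitting specially designed data exactly \cite{BerHerJunMilWeb2023}.
These results do not describe the loss in a full neighborhood of a critical point for an open set of data.
That a degenerate parametrization can create critical points for many data sets at once was studied for linear and polynomial networks in \cite{TraKohBru2020,ShaMarKoh2025}.
Mechanisms that hide parameters of a ReLU network from its realization are described in \cite{GriLinRol2023}.
We are not aware of an earlier example of saddle points of a fully connected network, at which the loss is smooth, that attract an open set of initializations of gradient descent for an open set of data.

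We also point out what is not claimed.
The set $O$ may be very small, so there is no conflict with convergence results that hold with high probability for very wide networks; \cite{AllLiSong2019}.
In our construction, all neurons beyond those that are needed are inactive.
We make no attempt to optimize $N$, and we do not determine the smallest depth at which the phenomenon occurs.

\subsection{Structure}

Section \ref{section_universality} states a universality theorem for the realization map and derives Theorem \ref{intro_universality_thrm} from it.
In Section \ref{section_deep}, we analyze the dynamics near a cubic saddle point and prove Theorem \ref{intro_saddle_thrm}.
Section \ref{section_shallow} deals with quadratic models and shallow networks.
The universality theorem is proved in Section \ref{section_proof}.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\B_r(x)$ for the closed ball of radius $r$ around $x$, and $\sigma(x) = \max\{x,0\}$.
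A realization is an alternating composition of affine maps and of $\sigma$, applied componentwise, which begins and ends with an affine map.
The argument of $\sigma$ in a hidden neuron is the {\itshape preactivation} of that neuron.
A saddle point is a critical point that is not a local extremum.
Coordinates centered at a point are the components of a diffeomorphism from a neighborhood of that point onto a neighborhood of $0$ that maps the point to $0$.
Identities in coordinates are meant to hold on a sufficiently small neighborhood.
Smooth means infinitely differentiable.


\section{A universality theorem}
\label{section_universality}

The singularities in Theorem \ref{intro_universality_thrm} are insensitive to the data because they are already present in the map $\theta \mapsto \NNfct$.
To state this, we need families of piecewise affine functions that are parametrized without any degeneracy.

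\begin{definition}
	A {\itshape hat} is a function $\sigma(\min\{\alpha^+,\alpha^-\})$ on $\R$, where $\alpha^+$ and $\alpha^-$ are affine, whose support is a nonempty subset of $(0,1)$.
A {\itshape regular family} is a map $H$ from a neighborhood of $0$ in a Euclidean space to $C([0,1],\R)$ of the form
\begin{equation*}
	H(\omega) = c(\omega) + \sum_{b} \sigma\big(\min\{\alpha_b^+(\omega),\alpha_b^-(\omega)\}\big),
\end{equation*}
where the finitely many summands are hats with disjoint supports and where the map that sends $\omega$ to the constant $c(\omega)$ and to the coefficients of all $\alpha_b^{\pm}(\omega)$ is an analytic immersion.
We write $\omega = (u,z)$ with $z \in \R$.
\end{definition}

\begin{theorem}[Universality]
\label{universality_thrm}
	Let $p,K \in \N$ and let $P \in \Q[t_1,\dots,t_p]$ have no terms of degree less than three.
Then, there exist $N \in \N$, a regular family $H$, and an analytic function $Q(t) = P(t) + O(\norm{t}^{K+1})$ such that every $N$-large architecture admits a network $\theta^*$ and analytic coordinates $(u,v,t,w)$ centered at $\theta^*$ in which
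\begin{equation}
\label{normal_form}
	\NNfct|_{[0,1]} = H\big(u, \norm{v}^2 + Q(t)\big).
\end{equation}
Moreover, $v$ and $t$ depend only on the weights of $\theta$ and not on its biases.
\end{theorem}

The proof is given in Section \ref{section_proof}.
To pass from the realization to the loss, let $\delta$ be a quarter of the length of the shortest affine piece of $H(0)$, and let $\mu$ be $\delta$-admissible.

If $\mu$ has finite support, we first adjust $\theta^*$.
We perturb its biases slightly, one layer after the other, so that no preactivation vanishes at a point of the support.
This excludes finitely many values for each bias and does not change $v$ and $t$.
After recentering $u$ and $w$, the identity \eqref{normal_form} still holds.
Now, the interior of each affine piece of $H(0)$ contains at least two points of the support, and no breakpoint belongs to the support.
We shrink the domain of the coordinates so that, throughout it, no preactivation vanishes on the support.

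In both cases, set $\Red(\omega) = \int (H(\omega)-\target)^2 \, d\mu$, so that
\begin{equation}
\label{loss_factorization}
	\Loss = \Red\big(u,\norm{v}^2+Q(t)\big).
\end{equation}

\begin{lemma}
\label{open_set_of_targets}
	There is an open set $\U \subseteq C([0,1],\R)$, which contains $H(0,-\epsilon)$ for all sufficiently small $\epsilon > 0$, such that for every $\target \in \U$ there is a point $(u^\circ,0,0,0)$ in the range of the coordinates for which $\Red$ is twice continuously differentiable near $(u^\circ,0)$ and
\begin{equation}
\label{reduced_conditions}
	\nabla_u \Red(u^\circ,0) = 0, \qquad \nabla_u^2 \Red(u^\circ,0) \text{ is positive definite}, \qquad \partial_z \Red(u^\circ,0) > 0.
\end{equation}
If $\mu$ has finite support, or if $\target$ and the density of $\mu$ are smooth, then $\Red$ is smooth near $(u^\circ,0)$.
\end{lemma}

\begin{proof}
	The breakpoints of $H(\omega)$ and the coefficients of its affine pieces are analytic in $\omega$.
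We split the integral at the breakpoints and apply the Leibniz rule.
The boundary terms cancel because the integrand is continuous in $x$, so
\begin{equation}
\label{reduced_gradient}
	\nabla \Red(\omega) = 2 \int (H(\omega)-\target) \, \nabla_\omega H(\omega) \, d\mu
\end{equation}
for $\omega$ near $0$.
A second application shows that $\nabla^2\Red(\omega)$ exists, is jointly continuous in $(\omega,\target)$, and satisfies
\begin{equation*}
	\nabla^2 \Red(\omega) = 2 \int \nabla_\omega H(\omega) \, \nabla_\omega H(\omega)^T \, d\mu + O\big(\norm{H(\omega)-\target}_\infty\big).
\end{equation*}
If $\mu$ has finite support, the same formulas follow by differentiating a finite sum of analytic functions.
Under the additional hypotheses, we can differentiate indefinitely.

The last integral is positive definite at $\omega=0$.
Indeed, a directional derivative of $H$ at $0$ is affine on each piece of $H(0)$.
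If it vanishes $\mu$-almost everywhere, then it vanishes identically on each piece, and the direction is zero because of the immersion property.
Hence, there is a ball around $0$ on which $\nabla^2\Red$ is positive definite for all $\target$ close to $H(0)$.
For $\target = H(0)$, we have $\nabla\Red(0)=0$.
By the implicit function theorem, the equation $\nabla_u\Red(u^\circ,0)=0$ has a solution $u^\circ$ close to $0$ that depends continuously on $\target$ in an open neighborhood of $H(0)$.
Let $\U$ be the open subset of this neighborhood on which $\partial_z\Red(u^\circ,0)>0$.
If $\target = H(0,-\epsilon)$ for a small $\epsilon>0$, then $(0,-\epsilon)$ minimizes $\Red$, and strict convexity gives
\begin{equation*}
	0 < \big\langle \nabla\Red(u^\circ,0), (u^\circ,0)-(0,-\epsilon) \big\rangle = \epsilon \, \partial_z\Red(u^\circ,0). \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{intro_universality_thrm}]
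	Let $\target \in \U$ and let $\theta^\circ$ have the coordinates $(u^\circ,0,0,0)$.
For small $z$, let $u(z)$ be the local minimizer of $\Red(\cdot,z)$ near $u^\circ$, and set $g(z) = \Red(u(z),z) - \Red(u^\circ,0)$.
Then, $g'(0) = \partial_z\Red(u^\circ,0) > 0$.
By \eqref{reduced_conditions}, for each small $t$ the right-hand side of \eqref{loss_factorization} has a nondegenerate local minimum with respect to $(u,v)$ at $(u(Q(t)),0)$.
Its value there is $\Loss(\theta^\circ) + g(Q(t))$.
The Morse lemma in the variables $(u,v)$ with parameter $t$ yields the claim.
\end{proof}


\section{Gradient descent for deep ReLU networks}
\label{section_deep}

Gradient descent is not invariant under a change of coordinates, and we have no control over the angles between the coordinates in Theorem \ref{universality_thrm}.
Thus, we need to show that a cubic saddle point attracts an open set regardless of these angles.

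\subsection{Attraction to cubic saddle points}

We allow for errors in the gradient, which will be used for the stochastic algorithm.

\begin{proposition}
\label{trap_prop}
	Let $\Loss$ be twice continuously differentiable near $\theta^\circ \in \R^d$.
Suppose there are smooth coordinates $(v,s,w)$ centered at $\theta^\circ$, with $s \in \R$, in which $\Loss$ does not depend on $w$ and
\begin{equation*}
	\nabla_v \Loss = Av + o(\norm{v}+s^2), \qquad \partial_s \Loss = (b+o(1)) s^2 \qquad \text{as } (v,s) \to 0
\end{equation*}
for a symmetric positive definite matrix $A$ and $b>0$.
Then, for every sufficiently small $r>0$, there exist a nonempty open set $O \subseteq \B_r(\theta^\circ)$ and $a,\bar\gamma>0$ such that every sequence $\theta_{k+1} = \theta_k - \gamma_k(\nabla\Loss(\theta_k)+e_k)$ with
\begin{equation*}
	\theta_0 \in O, \qquad \gamma_k \in (0,\bar\gamma], \qquad \sum_{k} \gamma_k = \infty, \qquad \norm{e_k} \leq a \Big(1+\sum_{j<k}\gamma_j\Big)^{-2}
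\end{equation*}
remains in $\B_r(\theta^\circ)$ and converges to a saddle point of $\Loss$.
\end{proposition}

\begin{proof}
	Write $\chi = (v,s)$, regarded as a function of $\theta$, and $|v|_A = (v^TAv)^{1/2}$.
The matrix
\begin{equation*}
	\chi'(\theta^\circ) \chi'(\theta^\circ)^T = \begin{pmatrix} G & g \\ g^T & g_0 \end{pmatrix}
\end{equation*}
is positive definite.
Consider one step $\theta^+ = \theta - \gamma(\nabla\Loss(\theta)+e)$ with $\theta \in \B_r(\theta^\circ)$, $\gamma \leq \bar\gamma$, and $\norm{e} \leq \epsilon \leq 1$.
We take $\bar\gamma$ so small, depending on $r$, that $\theta^+ \in \B_{2r}(\theta^\circ)$, and we mark values at $\theta^+$ with a plus sign.
Since $\nabla\Loss = (\chi')^T (\nabla_v\Loss,\partial_s\Loss)$ and $\chi'$ is continuous,
\begin{equation*}
	\begin{pmatrix} v^+ - v \\ s^+ - s \end{pmatrix}
	= -\gamma \begin{pmatrix} G & g \\ g^T & g_0 \end{pmatrix} \begin{pmatrix} Av \\ bs^2 \end{pmatrix}
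	+ \gamma \big[ o(1) (|v|_A+s^2) + O(\epsilon) \big],
\end{equation*}
where $o(1)$ tends to zero with $r$.
The matrix $GA$ is self-adjoint and positive definite for the inner product defined by $A$.
Moreover, for $\tilde s = s - g^TG^{-1}v$, the main term of $\tilde s^+ - \tilde s$ is $-\gamma b (g_0 - g^TG^{-1}g) s^2$, and $g_0 - g^TG^{-1}g > 0$.
Hence, there are constants $c,C>0$ that do not depend on $r$ such that, for small $r$ and $\bar\gamma$,
\begin{equation*}
\begin{split}
	|v^+|_A &\leq |v|_A - c\gamma |v|_A + C\gamma(s^2+\epsilon), \\
	\tilde s^+ &\leq \tilde s - c\gamma s^2 + \tfrac{c^2}{4C} \gamma |v|_A + C\gamma\epsilon, \\
	\norm{\theta^+-\theta} + |s^+-s| &\leq C\gamma(|v|_A+s^2+\epsilon).
\end{split}
\end{equation*}
Define $V = \tilde s + \frac{c}{2C}|v|_A$ and $S = s - \Lambda |v|_A$, where $\Lambda \geq (C+1)/c$ is so large that $S \leq V$.
The three estimates give
\begin{equation*}
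	V^+ - V \leq -\gamma \big( \tfrac{c}{2} s^2 + \tfrac{c^2}{4C}|v|_A \big) + (C+c)\gamma\epsilon,
	\qquad
	S^+ - S \geq \gamma |v|_A - C(1+\Lambda)\gamma(s^2+\epsilon).
\end{equation*}
We have $s^2 \leq 2S^2 + 2\Lambda^2|v|_A^2$, and $2C(1+\Lambda)\Lambda^2|v|_A \leq 1$ if $r$ is small.
Thus, there is a constant $C_1$ with
\begin{equation}
\label{two_inequalities}
	\norm{\theta^+-\theta} + \gamma(|v|_A+s^2) \leq C_1 (V - V^+ + \gamma\epsilon),
	\qquad
	S^+ \geq S - C_1\gamma(S^2+\epsilon).
\end{equation}

We may assume that $|S| \leq 1$ on $\B_r(\theta^\circ)$ and that $4C_1\bar\gamma \leq 1$.
For a small $\tau_0 \in (0,1)$, the open set
\begin{equation*}
	O = \{ \theta \colon S(\theta) > \tau_0 \text{ and } \norm{\theta-\theta^\circ} + C_1 V(\theta) + \tau_0 < r \}
\end{equation*}
contains the point with coordinates $(0,2\tau_0,0)$.
Let $\tau_{k+1} = \tau_k - 2C_1\gamma_k\tau_k^2$.
Then, $\tau_k>0$ and $\tau_{k+1}^{-1} \leq \tau_k^{-1} + 4C_1\gamma_k$.
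So, we can choose $a$, depending only on $\tau_0$ and $C_1$, such that the hypothesis on $e_k$ implies $\norm{e_k} \leq \tau_k^2$.

We claim that $\theta_k \in \B_r(\theta^\circ)$ and $S(\theta_k) \geq \tau_k$ for all $k$.
Suppose this holds up to the index $k$, and apply \eqref{two_inequalities} with $\epsilon = \tau_j^2$ in step $j$.
Since $S \mapsto S - C_1\gamma_kS^2$ is increasing on $[-1,1]$, the second inequality yields $S(\theta_{k+1}) \geq \tau_{k+1}$.
In particular, $V(\theta_{k+1})>0$.
Summing the first inequality, we obtain
\begin{equation*}
	\sum_{j \leq k} \Big( \norm{\theta_{j+1}-\theta_j} + \gamma_j \big(|v(\theta_j)|_A + s(\theta_j)^2\big) \Big) \leq C_1V(\theta_0) + C_1 \sum_{j \leq k} \gamma_j\tau_j^2 \leq C_1V(\theta_0) + \frac{\tau_0}{2}.
\end{equation*}
Hence, $\theta_{k+1} \in \B_r(\theta^\circ)$, which proves the claim.
The same bound shows that the sequence converges and, since $\sum_k\gamma_k=\infty$, that its limit satisfies $v=0$ and $s=0$.
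Such a point is critical.
It is not a local extremum because $\Loss$ is strictly increasing along the $s$-axis through it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{intro_saddle_thrm}]
	Apply Theorem \ref{universality_thrm} with $p=1$, $K=3$, and $P(t)=t^3$.
We can replace $t$ by an analytic coordinate $s$ with $Q(t)=s^3$.
The set $\U$ from Lemma \ref{open_set_of_targets} contains $H(0,-\epsilon)$, which is the realization of the network with coordinates $(0,0,-\epsilon^{1/3},0)$.
For $\target \in \U$, we have $\Loss = \Red(u,\norm{v}^2+s^3)$.
By \eqref{reduced_conditions}, Proposition \ref{trap_prop} applies at the point $\theta^\circ$ with coordinates $(u^\circ,0,0,0)$, with $(u-u^\circ,v)$ in the role of $v$ and with
\begin{equation*}
	A = \begin{pmatrix} \nabla_u^2\Red(u^\circ,0) & 0 \\ 0 & 2\,\partial_z\Red(u^\circ,0) I \end{pmatrix}, \qquad b = 3\,\partial_z\Red(u^\circ,0).
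\end{equation*}
Take $\gamma_k=\gamma$ and $e_k=0$.
\end{proof}

\subsection{Stochastic gradient descent}

In one dimension, it is classical that a stochastic approximation can converge to an equilibrium that attracts from only one side; \cite{Pemantle1991}.
The same happens here.
Keep $\theta^\circ$, $r$, $O$, $a$, and $\bar\gamma$ from the previous proof, and consider
\begin{equation*}
	\theta_{k+1} = \theta_k - \gamma_k (\nabla\Loss(\theta_k) + \xi_k), \qquad \gamma_k = \gamma (k+1)^{-\kappa}.
\end{equation*}
We assume that, on the event $\theta_k \in \B_{2r}(\theta^\circ)$, the noise $\xi_k$ has conditional mean zero given the past and conditional second moment at most $M$.
It does not matter how the algorithm is defined outside of this ball.
By \eqref{reduced_gradient}, the assumption holds for mini-batches sampled independently from $\mu$.
It still holds if independent Gaussian vectors of a fixed variance are added to the gradients.

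\begin{corollary}
\label{SGD_cor}
	Let $\kappa \in (5/6,1)$ and $\theta_0 \in O$.
Then, there is a constant $C$ such that, for all $\gamma \leq \min\{\bar\gamma,1\}$, the sequence $(\theta_k)$ converges to a saddle point of $\Loss$ with probability at least $1-C\gamma^2$.
\end{corollary}

\begin{proof}
	Let $T$ be the first exit time from $\B_{2r}(\theta^\circ)$ and set $R_k = \sum_{k \leq j < T} \gamma_j\xi_j$.
This series converges almost surely, and Doob's inequality gives $\mathbb{E} \sup_{k \geq m} \norm{R_k}^2 \leq 16M \sum_{j \geq m}\gamma_j^2$.
Fix $\eta>0$.
By Markov's inequality on the blocks $2^n \leq k+1 < 2^{n+1}$, the event that $\norm{R_k} \leq \eta (k+1)^{2\kappa-2}$ for all $k$ fails with probability $O(\gamma^2 \sum_n 2^{n(5-6\kappa)}) = O(\gamma^2)$.
We argue on this event.
For $k<T$, the points $\tilde\theta_k = \theta_k - R_k$ satisfy
\begin{equation*}
	\tilde\theta_{k+1} = \tilde\theta_k - \gamma_k (\nabla\Loss(\tilde\theta_k) + e_k), \qquad e_k = \nabla\Loss(\theta_k) - \nabla\Loss(\tilde\theta_k) = O(\norm{R_k}).
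\end{equation*}
Since $1+\sum_{j<k}\gamma_j = O((k+1)^{1-\kappa})$, we can choose $\eta<r$ independently of $\gamma$ such that $\tilde\theta_0 \in O$ and such that $e_k$ obeys the bound in Proposition \ref{trap_prop}.
If $T$ were finite, that proposition, applied with $e_k=0$ for $k \geq T$, would give $\tilde\theta_T \in \B_r(\theta^\circ)$ and hence $\theta_T \in \B_{2r}(\theta^\circ)$, which is absurd.
Thus, $T=\infty$, and $\tilde\theta_k$ converges to a saddle point.
So does $\theta_k$ because $R_k \to 0$.
\end{proof}


\section{Gradient descent for shallow networks}
\label{section_shallow}

We now show that none of the above can happen with one hidden layer.
Recall that a smooth function is {\itshape Morse--Bott} if, near each critical point, its critical set is a submanifold whose tangent space is the kernel of the Hessian.
By the Morse lemma with parameters, a critical point of such a function with positive semidefinite Hessian is a local minimum.
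So, all of its saddle points are strict.

\subsection{Quadratic models}

It is a classical consequence of Sard's theorem that the squared distance to a generic point is a Morse function on a submanifold; \cite[\S 6]{Milnor1963}.
This says nothing about points at which a parametrization degenerates, and the model $F(\theta)=\theta^3$ has a nonstrict saddle point for every label $y \ne 0$.
Degree two turns out to be special.

\begin{proposition}
\label{quadratic_prop}
	Let $F \colon \R^d \to \R^m$ be a polynomial map of degree at most two.
Then, for Lebesgue almost all $y \in \R^m$, the function $\theta \mapsto \frac{1}{2}\norm{F(\theta)-y}^2$ is Morse--Bott.
\end{proposition}

\begin{proof}
	For $r \in \R^m$, we have $F'(\theta)^Tr = A(r)\theta + b(r)$, where $A(r)$ is symmetric and $A$ and $b$ are linear in $r$.
Let $Z = \{(\theta,r) \colon F'(\theta)^Tr=0\}$.
The projection of $Z$ to the second factor is semialgebraic.
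Hence, it is a finite union of smooth submanifolds $R$ on each of which the rank of $A(r)$ is constant; \cite[Section 2.9]{BocCosRoy1998}.
The part $Z_R$ of $Z$ above $R$ is a smooth bundle of affine spaces parallel to $\ker A(r)$.
By Sard's theorem, almost every $y$ is a regular value of the restriction of $Y(\theta,r) = F(\theta)-r$ to each $Z_R$.
Fix such a $y$.

Let $\theta$ be a critical point and set $r = F(\theta)-y$, $J = F'(\theta)$, and $A = A(r)$.
Then, $(\theta,r) \in Z_R$ for some $R$, and the Hessian at $\theta$ is $A + J^TJ$.
Consider the linear space
\begin{equation*}
	W = \{ (J\xi,\eta) \colon \xi \in \R^d,\ \eta \in \R^m,\ A\xi + J^T\eta = 0 \} \subseteq \R^m \times \R^m.
\end{equation*}
For two of its elements, we have $\langle J\xi,\eta' \rangle = -\langle \xi,A\xi' \rangle = \langle J\xi',\eta \rangle$.
So, $W$ is isotropic for the standard symplectic form, and $\dim W \leq m$.
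Every tangent vector $(\xi,\eta)$ of $Z_R$ satisfies $A\xi+J^T\eta=0$.
Since $y$ is a regular value, the map $W \to \R^m$, $(J\xi,\eta) \mapsto J\xi-\eta$ is therefore surjective, and hence injective.

If $(A+J^TJ)\xi=0$, then $(J\xi,J\xi)$ lies in the kernel of this map.
Thus, $J\xi=0$ and $A\xi=0$.
It follows that $(\xi,0)$ is tangent to $Z_R$ and is annihilated by the derivative of $Y$, so it is tangent to the manifold $Z_R \cap Y^{-1}(y)$.
The latter is the graph of $F-y$ over a manifold $M$ of critical points.
We conclude that the tangent space of $M$ at $\theta$ is the whole kernel of the Hessian.
By the implicit function theorem, the critical set is locally contained in a manifold of the dimension of this kernel.
Hence, it coincides with $M$ near $\theta$.
\end{proof}

In particular, least-squares phase retrieval and least-squares matrix recovery in factorized form have only strict saddle points, for arbitrary measurement operators and almost all observations.

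\subsection{Avoidance of saddle points}

We use \cite[Theorem 1.1]{CheJenRos}, which states the following.
Let $f \colon \R^d \to \R^d$ and let $V \subseteq U \subseteq \R^d$ be open sets of full measure.
Assume that $f$ has a locally Lipschitz continuous Jacobian on $U$ that is invertible on $V$.
Let $\mathcal{S} \subseteq U$ consist of fixed points at which $f'$ is symmetric and has an eigenvalue of absolute value greater than 1.
Then, the points whose orbits converge to a point of $\mathcal{S}$ form a null set.

Consider ReLU or leaky ReLU networks of arbitrary widths, arbitrary inputs $X_1,\dots,X_M$, and the loss $\Loss(\theta) = \sum_i \norm{\NNfct(X_i)-Y_i}^2$.
Let $U_0$ be the set of networks for which no preactivation vanishes at any $X_i$.
The gradient descent map $f(\theta) = \theta - \gamma\nabla\Loss(\theta)$ may be defined arbitrarily outside of $U_0$.

\begin{theorem}
\label{shallow_thrm}
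	Suppose that there is one hidden layer and $U=U_0$, or that there are two hidden layers, the output is scalar, and $U$ consists of the networks in $U_0$ all of whose output weights are nonzero.
Then, for almost all labels $(Y_1,\dots,Y_M)$, the loss is Morse--Bott on $U$.
For such labels and all but finitely many stepsizes $\gamma \in (0,\infty)$, the initial values from which gradient descent converges to a point of $U$ other than a local minimum form a null set.
\end{theorem}

\begin{proof}
	The set $U$ is open, and it has full measure by Fubini's theorem applied to the biases.
It is the union of finitely many open regions on which the signs of all preactivations are constant.
With one hidden layer, $(\NNfct(X_i))_i$ is a polynomial of degree at most two on each region.
With two hidden layers, the same is true after multiplying the incoming weights and the bias of each neuron in the second hidden layer by its output weight, which is a diffeomorphism of $U$ onto its image.
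The first claim now follows from Proposition \ref{quadratic_prop}.

On each region, $\det(I-\gamma\nabla^2\Loss(\theta))$ is a polynomial in $\theta$.
Evaluating it at one point shows that it can vanish identically for only finitely many $\gamma$.
For all other $\gamma$, the Jacobian of $f$ is invertible on an open set $V \subseteq U$ of full measure.
A limit of gradient descent in $U$ is a critical point.
Unless it is a local minimum, its Hessian has a negative eigenvalue, so $f'$ has an eigenvalue greater than 1.
The theorem quoted above finishes the proof.
\end{proof}


\section{Proof of the universality theorem}
\label{section_proof}

We first realize a special class of functions in place of $\norm{v}^2+Q(t)$ and then show that this class is rich enough.
Let $q \geq 3$ and let $\ell^* = (\ell_1^*,\dots,\ell_n^*)$ be a tuple of nonzero linear forms on $\R^q$.
A {\itshape circuit} is a tuple $(j_0,\dots,j_q)$ of distinct indices such that any $q$ of the forms $\ell_{j_0}^*,\dots,\ell_{j_q}^*$ are linearly independent.
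Suppose we are given circuits $(j_{e,0},\dots,j_{e,q})$, $e \in \{1,\dots,E\}$, with $E \geq 2$, where repetitions are allowed.
For $\ell$ close to $\ell^*$, there are nonvanishing analytic functions $\rho_{e,\nu}$ with
\begin{equation}
\label{circuit_relation}
	\ell_{j_{e,0}} = \sum_{\nu=1}^q \rho_{e,\nu}(\ell) \, \ell_{j_{e,\nu}}.
\end{equation}
We call $\psi(\ell) = \sum_{e=1}^E \log|\rho_{e,1}(\ell)|$ a {\itshape determinantal function}.
The index $e$ is read cyclically, so that $E+1$ means $1$.

\subsection{Auxiliary lemmas}

The first lemma provides a hidden layer whose affine pieces can be chosen and varied independently of each other.
We refer to its neurons as {\itshape switching neurons}.

\begin{lemma}
\label{switch_lemma}
	Let $\pi$ be a linear form on $\R^k$ and let $C_1,\dots,C_n \subseteq \R^k$ be nonempty compact sets with $\max\pi(C_j) < \min\pi(C_{j+1})$.
Then, there are finitely many affine functions $p_m$ on $\R^k$, each of constant nonzero sign on each $C_j$, such that the linear map
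\begin{equation*}
	(a_m)_m \mapsto \Big( \sum_{m \colon p_m > 0 \text{ on } C_j} a_mp_m \Big)_{j=1,\dots,n}
\end{equation*}
is a bijection onto the space of $n$-tuples of affine functions.
\end{lemma}

\begin{proof}
	For each $j$, choose $s_j$ such that $\pi-s_j$ is positive on $C_j,\dots,C_n$ and negative on $C_1,\dots,C_{j-1}$.
Then, choose a basis of the space of affine functions whose elements are so close to $\pi-s_j$ that they have the same signs on these sets.
For the union of these $n$ bases, the map is block triangular with invertible diagonal blocks.
\end{proof}

The second lemma assigns a line to each circuit in such a way that consecutive circuits are linked and no other coincidences occur.

\begin{lemma}
\label{line_lemma}
	There exist a linear form $\pi$ on $\R^q$, affine functions $g_j^*$ with linear parts $\ell_j^*$, and affine maps $\Lambda_e \colon \R \to \R^q$ with $\pi \circ \Lambda_e = \mathrm{id}$ such that all $g_j^* \circ \Lambda_e$ are nonconstant and the numbers $y_{e,j} = g_j^*(\Lambda_e(j))$ satisfy
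\begin{equation}
\label{links}
	y_{e,j_{e,0}} = e, \qquad y_{e,j_{e,1}} = e+1,
\end{equation}
while for $j \notin \{j_{e,0},j_{e,1}\}$ the value $y_{e,j}$ is not attained by any other pair of indices.
\end{lemma}

\begin{proof}
	Since $q \geq 3$, we can pick $\pi$ outside of the span of any two of the $\ell_j^*$.
The unknowns are the constant terms of the $g_j^*$ and the points $a_e = \Lambda_e(j_{e,0})$ and $a_e' = \Lambda_e(j_{e,1})$.
The conditions $\pi \circ \Lambda_e = \mathrm{id}$ and \eqref{links} define an affine space.
In it, the constant terms are arbitrary.
Once they are fixed, the points $a_e$ and $a_e'$ range independently over translates of $\ker\pi \cap \ker\ell^*_{j_{e,0}}$ and $\ker\pi \cap \ker\ell^*_{j_{e,1}}$.
These two subspaces span $\ker\pi$, on which no $\ell_j^*$ vanishes identically.

Hence, the slope of $g_j^* \circ \Lambda_e$ is a nonconstant affine function of $(a_e,a_e')$.
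The same holds for $y_{e,j}$ if $j \notin \{j_{e,0},j_{e,1}\}$, because $\Lambda_e(j)$ is then a combination of $a_e$ and $a_e'$ with two nonzero coefficients.
Thus, $y_{e,j}$ can be varied without changing the values in \eqref{links} or the values that belong to other circuits.
If $j'$ is a second index outside of $\{j_{e,0},j_{e,1}\}$, then $y_{e,j}-y_{e,j'}$ can be varied through the constant term of $g_j^*$ while $a_e$ and $a_e'$ are kept fixed.
So, it suffices to avoid finitely many proper affine subspaces.
\end{proof}

\subsection{Proof of the theorem in the determinantal case}

\begin{proposition}
\label{determinantal_prop}
	For every determinantal function $\psi$, there exist $N \in \N$ and a regular family $H$ such that every $N$-large architecture admits a network $\theta^*$ and analytic coordinates $(u,\ell-\ell^*,w)$ centered at $\theta^*$ in which $\NNfct|_{[0,1]} = H(u,\psi(\ell)-\psi(\ell^*))$.
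Moreover, $\ell$ depends only on the weights of $\theta$.
\end{proposition}

\begin{proof}
	{\itshape Step 1: lines and intervals.}
Take the objects from Lemma \ref{line_lemma}.
We call the pair $(e,j)$ and the value $y_{e,j}$ {\itshape marked} if $j$ belongs to the circuit $e$.
No marked value is attained by an unmarked pair.
For the distinct values $y$ among the $y_{e,j}$, choose disjoint compact intervals $J_y$ with $y$ in their interiors.
First choose $\epsilon \in (0,1/6)$ and then $\eta>0$ so small that, for all $e$ and $j$, the map $\Lambda = \Lambda_e$ satisfies
\begin{equation}
\label{window_conditions}
	g_j^*\big(\Lambda([j-3\epsilon,j+3\epsilon])\big) \subseteq \operatorname{int} J_{y_{e,j}},
	\qquad
	(g_j^* \circ \Lambda)^{-1}\big([y_{e,j}-\eta,y_{e,j}+\eta]\big) \subseteq (j-\epsilon,j+\epsilon).
\end{equation}
These conditions and the fact that $g_j^* \circ \Lambda$ is nonconstant persist under small perturbations of $\Lambda$.
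We replace each $\Lambda_e$ by $q$ such perturbations $\Lambda_i$, $i \in \{e\} \times \{1,\dots,q\}$, which satisfy $\pi \circ \Lambda_i = \mathrm{id}$ and have linearly independent directions.
For these $i$, we write $y_{i,j} = y_{e,j}$ and call $(i,j)$ marked if $(e,j)$ is marked.
Choose disjoint compact intervals $I_i \subseteq (0,1)$ and affine bijections $s_i \colon I_i \to [-1,n+2]$, and set
\begin{equation*}
	\lambda_i^* = \Lambda_i \circ s_i, \qquad S_{i,j} = s_i^{-1}([j-\epsilon,j+\epsilon]).
\end{equation*}
Finally, fix continuous piecewise affine functions $\chi_1,\chi_2 \colon \R \to [-1,1]$ as follows.
The function $\chi_1$ equals $-1$ on each $s_i^{-1}([0,n+1])$ and equals $1$ outside of the $I_i$.
The function $\chi_2$ equals $-1$ on each $[j-2\epsilon,j+2\epsilon]$ and equals $1$ outside of the intervals $(j-3\epsilon,j+3\epsilon)$, $j \in \{1,\dots,n\}$.
Each of them can be written as $1 + \sum_m a_m\sigma(\,\cdot - t_m)$, where the $t_m$ are its breakpoints.

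\medskip
{\itshape Step 2: the network $\theta^*$.}
The network computes a signal and, in parallel, masks $m_2,\dots,m_5$, where $m_l$ is a single neuron in the hidden layer $l$.
A real-valued signal is stored in a neuron by adding a large fixed constant, which keeps the neuron active on $[0,1]$ and is subtracted again in the next layer.
\begin{itemize}
\item
Layer 1 consists of the switching neurons for the sets $I_i$ and of the neurons representing $\chi_1$.
Layer 2 stores in $q$ neurons a signal $h(x) \in \R^q$ with $h = \lambda_i^*$ on $I_i$.
It also contains $m_2 = \sigma(\chi_1(x))$.

\item
Layer 3 consists of the switching neurons for the sets $C_j = h([0,1]) \cap \pi^{-1}([j-3\epsilon,j+3\epsilon])$, of the neurons representing $\chi_2 \circ \pi$, all applied to $h$, and of $m_3 = \sigma(2m_2-1)$.
Layer 4 stores in one neuron a signal $\zeta(x) \in \R$ with $\zeta = g_j^*(h)$ whenever $h \in C_j$.
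It also contains $m_4 = \sigma(\chi_2(\pi(h)) + 2m_3)$.

\item
Layer 5 consists of the switching neurons for the sets $J_y$, applied to $\zeta$, of one {\itshape peak neuron} $\sigma(\zeta-y)$ for each marked value $y$, and of $m_5 = \sigma(2m_4-1)$.
Layer 6 consists of the neuron $\sigma(\Phi(\zeta) - Mm_5)$.
Here, $\Phi$ is the combination of the peak neurons, each with weight $-2$, and of the switching neurons for which
\begin{equation*}
	\Phi(\zeta) = \eta - |\zeta-y| \text{ on } J_y \text{ if } y \text{ is marked}, \qquad \Phi(\zeta) = -1 \text{ on } J_y \text{ otherwise},
\end{equation*}
and $M > \max_{x \in [0,1]} |\Phi(\zeta(x))|$.
Such a $\Phi$ exists by Lemma \ref{switch_lemma} because $\eta-|\zeta-y|+2\sigma(\zeta-y)$ is affine.
\end{itemize}
Any further hidden layers store the value of the neuron in layer 6, and this value is the output.
Let $N$ be the largest number of neurons used in a layer.
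All remaining neurons of the architecture get the bias $-1$, and all weights not mentioned above are zero in $\theta^*$.

We record two properties of $\theta^*$.
\begin{enumerate}
\item[(a)]
The preactivation in layer 6 is negative at every $x \in [0,1]$ outside of the interiors of the marked intervals $S_{i,j}$.
Indeed, unless $x \in I_i$ and $|s_i(x)-j| \leq 3\epsilon$ for some $(i,j)$, we have $m_4 \geq 1$ and hence $m_5 \geq 1$.
In the remaining case, $\zeta(x) = g_j^*(\lambda_i^*(x)) \in J_{y_{i,j}}$.
By \eqref{window_conditions}, we then have $\Phi(\zeta(x))<0$ unless $(i,j)$ is marked and $x \in \operatorname{int} S_{i,j}$.

\item[(b)]
On a marked interval $S_{i,j}$, all masks have the preactivation $-1$.
Every preactivation in the layers 1 to 5 has a constant nonzero sign there, except for that of the peak neuron of $y_{i,j}$.
The signs in layer 1 depend only on $i$, those in layer 3 only on $j$, and those in layer 5 only on $y_{i,j}$.
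\end{enumerate}

\medskip
{\itshape Step 3: nearby networks.}
Now, let $\theta$ be close to $\theta^*$, with all weights and biases perturbed.
By compactness, property (a) and the signs in (b) persist, the storing neurons remain active, and the unused neurons remain inactive.
We keep writing $h$ and $\zeta$ for the values of the storing neurons minus the fixed constants.
On a marked $S_{i,j}$, the storing neurons are the only active neurons in the layers 2 and 4.
Therefore,
\begin{equation*}
	h = \lambda_i(x), \qquad \zeta = g_j(h), \qquad \NNfct(x) = c + \sigma\big(\min\{\varphi_y^+(\zeta),\varphi_y^-(\zeta)\}\big), \qquad y = y_{i,j},
\end{equation*}
for $x \in S_{i,j}$, where the affine maps $\lambda_i$, $g_j$, and $\varphi_y^{\pm}$ are obtained by freezing the signs from (b).
Here, $\varphi_y^+$ and $\varphi_y^-$ correspond to the peak neuron of $y$ being inactive and active, respectively.
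The minimum appears because the outgoing weight of that neuron is negative.
The positive factor by which the later layers multiply the neuron in layer 6 is included in $\varphi_y^\pm$.
At $\theta^*$, we have $\lambda_i = \lambda_i^*$, $g_j = g_j^*$, and $\varphi_y^\pm(\zeta) = \eta \pm (\zeta-y)$.
Together with (a) and \eqref{window_conditions}, we obtain
\begin{equation}
\label{sum_of_hats}
	\NNfct = c + \sum_{(i,j) \text{ marked}} \sigma\big(\min\{\alpha_{i,j}^+,\alpha_{i,j}^-\}\big), \qquad \alpha_{i,j}^\pm = \varphi_{y_{i,j}}^\pm \circ g_j \circ \lambda_i,
\end{equation}
on $[0,1]$, where the summands are hats supported in the disjoint intervals $S_{i,j}$.

The polynomial map $\theta \mapsto (c,(\lambda_i),(g_j),(\varphi_y^\pm))$, with $y$ running over the marked values, is a submersion at $\theta^*$.
Indeed, by Lemma \ref{switch_lemma}, the weights from the switching neurons in layer 1 to $h$ vary the $\lambda_i$ arbitrarily and change nothing else.
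The same holds for layer 3 and the $g_j$.
The weights from the switching neurons in layer 5 vary the $\varphi_y^+$ arbitrarily and leave the differences $\varphi_y^- - \varphi_y^+$ unchanged.
Each of these differences is varied separately by the incoming weight and the bias of its peak neuron, and $c$ is varied by the output bias.
Thus, we can complete this map to a system of analytic coordinates.
We denote the linear part of $g_j$ by $\ell_j$.
It depends only on the weights.

\medskip
{\itshape Step 4: change of coordinates.}
Let $\beta_y>0$ be the slope of $\varphi_y^+$.
For a circuit $e$, abbreviate $y(e,\nu) = y_{e,j_{e,\nu}}$ and set
\begin{equation*}
	A_{e,\nu} = \varphi_{y(e,\nu)}^+ \circ g_{j_{e,\nu}}, \qquad A_e = (A_{e,1},\dots,A_{e,q}) \colon \R^q \to \R^q.
\end{equation*}
The affine map $A_e$ is invertible.
Hence, $A_{e,0} = B_e \circ A_e$ for a unique affine function $B_e(\xi) = b_{e,0} + \sum_{\nu=1}^q b_{e,\nu}\xi_\nu$.
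Comparing linear parts with \eqref{circuit_relation}, we find
\begin{equation*}
	b_{e,\nu} = \rho_{e,\nu}(\ell) \, \frac{\beta_{y(e,0)}}{\beta_{y(e,\nu)}} \ne 0, \qquad \nu \in \{1,\dots,q\}.
\end{equation*}
By \eqref{links}, we have in particular $b_{e,1} = \rho_{e,1}(\ell) \beta_e/\beta_{e+1}$.
The product over the cycle telescopes:
\begin{equation}
\label{telescope}
	\prod_{e=1}^E |b_{e,1}| = \exp(\psi(\ell)).
\end{equation}

We make the following substitutions, in this order.
Each of them is an analytic change of coordinates.
\begin{enumerate}
\item[(1)] Replace each $\varphi_y^-$ by $\kappa_y = \varphi_y^- \circ (\varphi_y^+)^{-1}$.
\item[(2)] Replace each $\lambda_i$ by $\tilde\lambda_i = A_e \circ \lambda_i$, where $i$ belongs to the circuit $e$.
\item[(3)] For each $e$, replace the constant term of $\varphi_{y(e,2)}^+$ by $b_{e,0} = A_{e,0}(0) - \sum_{\nu} b_{e,\nu}A_{e,\nu}(0)$, in which it appears with the coefficient $-b_{e,2} \ne 0$.
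\item[(4)] For each $e$ and each $\nu \geq 2$, replace $\beta_{y(e,\nu)}$ by $b_{e,\nu}$.
\item[(5)] Replace $\beta_2,\dots,\beta_E$ by $b_{1,1},\dots,b_{E-1,1}$.
\end{enumerate}
In (3) and (4), we used that the values $y(e,\nu)$ with $\nu \geq 2$ are attained only once.
Let $u$ consist of $c$, of the coefficients of all $\kappa_y$ and $\tilde\lambda_i$, and of all $b_{e,\nu}$ except for $b_{E,1}$.
Let $w$ consist of the coordinates other than $u$ and $\ell$.
We center $u$ and $w$ at $\theta^*$.

Set $z = \psi(\ell)-\psi(\ell^*)$.
By \eqref{telescope}, the tuple $(c,(\kappa_y),(\tilde\lambda_i),(B_e))$ is the image of $(u,z)$ under a local analytic diffeomorphism.
This tuple determines the hats in \eqref{sum_of_hats}.
Namely, for $i$ belonging to $e$,
\begin{equation*}
	\big(\alpha^+_{i,j_{e,1}},\dots,\alpha^+_{i,j_{e,q}}\big) = \tilde\lambda_i, \qquad \alpha^+_{i,j_{e,0}} = B_e \circ \tilde\lambda_i, \qquad \alpha^-_{i,j} = \kappa_{y_{i,j}} \circ \alpha^+_{i,j}.
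\end{equation*}
These formulas define $H(u,z)$ for all small $(u,z)$, independently of the architecture.
The map from the tuple to $(c,(\alpha_{i,j}^\pm))$ has an analytic left inverse.
Indeed, the $\tilde\lambda_i$ can be read off directly.
The function $B_e$ is determined by its restrictions to the $q$ lines $\tilde\lambda_i$, whose directions are linearly independent.
Finally, $\kappa_y = \alpha_{i,j}^- \circ (\alpha_{i,j}^+)^{-1}$ for any $(i,j)$ with $y_{i,j}=y$.
Hence, $H$ is a regular family.
\end{proof}

\subsection{Proof of the theorem in the general case}

Theorem \ref{universality_thrm} follows from Proposition \ref{determinantal_prop} and the next result.
The factor $M$ is absorbed into $H$, and the two groups of coordinates called $w$ are merged.

\begin{proposition}
\label{jet_prop}
	Let $p$, $K$, and $P$ be as in Theorem \ref{universality_thrm}.
Then, there exist $q \geq 3$, a tuple $\ell^*$, a determinantal function $\psi$, a number $M \in \N$, and analytic coordinates $(v,t,w)$ centered at $\ell^*$ in which
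\begin{equation*}
	\psi(\ell)-\psi(\ell^*) = M \big( \norm{v}^2 + Q(t) \big), \qquad Q(t) = P(t) + O(\norm{t}^{K+1}).
\end{equation*}
\end{proposition}

\begin{proof}
	We may assume $K \geq 3$, and we set $q = K+1$.
Consider matrices $X$ with $K$ rows and $2pK$ columns.
The columns $j \in \{1,\dots,pK\}$ are divided into $p$ groups $G_1,\dots,G_p$ of size $K$, and the column $pK+j$ is called the {\itshape twin} of the column $j$.
Let $X^*_{a,j} = X^*_{a,pK+j} = (j+1)^a$ and write $x = X-X^*$.
Every minor formed from the first $pK$ columns of $X^*$ is a generalized Vandermonde determinant with distinct positive nodes and is therefore nonzero.
Let $\mathbf{1}$ denote a column of ones and let
\begin{equation*}
	\widehat X = \bigg( I_q, \ \mathbf{1}, \ \begin{pmatrix} X \\ \mathbf{1}^T \end{pmatrix} \bigg).
\end{equation*}
Up to sign, the $q \times q$ minors of $\widehat X$ include all minors of $X$, the functions $1-X_{a,j}$, and the functions $X_{1,j}-X_{1,j'}$.
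Let $\A$ be the $\Q$-linear span of the germs $\log(\Delta(X)/\Delta(X^*))$ at $X^*$, where $\Delta$ is a $q \times q$ minor of $\widehat X$ with $\Delta(X^*) \ne 0$.
All elements of $\A$ have rational Taylor coefficients in $x$.

\medskip
{\itshape Step 1: the quadratic part.}
Since $X_{a,j}^* \notin \{0,1\}$, the germs that come from $X_{a,j}$ and $1-X_{a,j}$ are defined, and their second-order Taylor polynomials are linearly independent.
So, up to errors $O(\norm{x}^3)$, the space $\A$ contains $x_{a,j}$ and $x_{a,j}^2$.
For distinct $j,j' \leq pK$, we can cancel the linear part of the germ that comes from $X_{1,j}-X_{1,j'}$.
This shows that $\A$ also contains $(x_{1,j}-x_{1,j'})^2$ up to such an error.

Pick $j(i) \in G_i$ for each $i$.
Introduce linear coordinates $(t,v)$ for $x$, where $t_i = x_{1,j(i)}$ and where $v$ consists of the differences $x_{1,j}-t_i$ for $j \in G_i \setminus \{j(i)\}$ and of all $x_{a,j}$ with $a \geq 2$ or $j>pK$.
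By the above, there exists
\begin{equation}
\label{quadratic_part}
	\phi \in \A \qquad \text{with} \qquad \phi = \norm{v}^2 + O(\norm{x}^3).
\end{equation}
For every such $\phi$ and small $t$, the function $\phi(t,\cdot)$ has a unique minimizer $v_\phi(t)$ near $0$.
It is analytic in $t$ and satisfies $v_\phi(t) = O(\norm{t}^2)$.
Solving $\nabla_v\phi=0$ order by order shows that its Taylor coefficients are rational.
Hence, $Q_\phi(t) = \phi(t,v_\phi(t))$ has rational Taylor coefficients and is $O(\norm{t}^3)$.

\medskip
{\itshape Step 2: higher orders.}
Let $3 \leq m \leq K$ and consider a monomial $t_{i_1} \cdots t_{i_m}$.
Choose distinct columns $j_\nu \in G_{i_\nu}$, $\nu \in \{1,\dots,m\}$.
For $T \subseteq \{1,\dots,m\}$, let $\Delta_T$ be the determinant of the matrix formed from the first $m$ rows of $X$ whose $\nu$-th column is the column $j_\nu$ if $\nu \in T$ and its twin otherwise.
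Set
\begin{equation*}
	D = \sum_{T} (-1)^{m-|T|} \log\frac{\Delta_T(X)}{\Delta_T(X^*)} \in \A.
\end{equation*}
This is the mixed difference, with respect to all $m$ columns, of the smooth function $\log|\det|$.
It is bounded by a constant times the product of the distances between the columns and their twins.
Thus, $D = O(\norm{x}^m)$.
If $v=0$, then only the first row of $X$ differs from $X^*$, and the twins do not move.
Expanding along that row gives $\Delta_T(X)/\Delta_T(X^*) = 1+\sum_{\nu \in T} c_\nu t_{i_\nu}$, where the $c_\nu$ are nonzero rational numbers because the cofactors are nonzero.
Therefore,
\begin{equation*}
	D(t,0) = (-1)^{m-1}(m-1)! \, c_1 \cdots c_m \, t_{i_1} \cdots t_{i_m} + O(\norm{t}^{m+1}).
\end{equation*}
Taking linear combinations, we find for every rational homogeneous polynomial $P_m$ of degree $m$ an element $D \in \A$ with $D = O(\norm{x}^m)$ and $D(t,0) = P_m(t) + O(\norm{t}^{m+1})$.

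If $\phi$ satisfies \eqref{quadratic_part}, then so does $\phi+D$, and minimality gives
\begin{equation*}
	D(t,v_{\phi+D}(t)) \leq Q_{\phi+D}(t) - Q_\phi(t) \leq D(t,v_\phi(t)).
\end{equation*}
Since both minimizers are $O(\norm{t}^2)$, both bounds equal $P_m(t) + O(\norm{t}^{m+1})$.
So, we can prescribe the terms of degree $m$ in $Q_\phi$ without changing those of lower degree.
Doing this for $m=3,\dots,K$, we obtain a $\phi$ for which $Q = Q_\phi$ equals $P + O(\norm{t}^{K+1})$.
By Taylor's formula, $\phi - Q(t) = (v-v_\phi(t))^T \, \Gamma(t,v) \, (v-v_\phi(t))$ with an analytic positive definite matrix $\Gamma$.
After replacing $v$ by $\Gamma^{1/2}(v-v_\phi(t))$, we have $\phi = \norm{v}^2+Q(t)$.

\medskip
{\itshape Step 3: passage to a determinantal function.}
We identify linear forms on $\R^q$ with columns.
Let $\ell^* = \widehat{X^*}$ and let $\ell = (F,f,Y)$ be a nearby matrix, split into blocks in the same way.
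With $f' = F^{-1}f$ and $Y' = F^{-1}Y$, define
\begin{equation*}
	X_{a,j}(\ell) = \frac{Y'_{a,j} \, f'_q}{Y'_{q,j} \, f'_a}.
\end{equation*}
The map $\ell \mapsto X(\ell)$ is a left inverse of $X \mapsto \widehat X$, so it is a submersion at $\ell^*$.
The matrix $\widehat{X(\ell)}$ arises from $F^{-1}\ell$ by rescaling rows and columns with products and quotients of the numbers $f'_a$ and $Y'_{q,j}$.
By Cramer's rule, these numbers are ratios of $q \times q$ minors of $\ell$ that do not vanish at $\ell^*$.
Consequently, for some $M \in \N$, the function $M\phi(X(\ell))$ is, up to a constant, a finite sum of terms $\log|\det\ell_S/\det\ell_{S'}|$, where $S$ and $S'$ index bases among the columns of $\ell^*$.

Append to $\ell^*$ a set $T$ of $q$ further columns in general position.
We can pass from $S$ to $T$, and from $T$ to $S'$, by exchanging one column at a time.
The $q+1$ columns involved in an exchange consist of a part of a basis and of columns in general position, so they form a circuit.
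If $j_0$ is the outgoing and $j_1$ the incoming column, then Cramer's rule shows that $|\rho_1|$ is the absolute value of the old determinant divided by the new one.
Thus, $\log|\det\ell_S/\det\ell_{S'}|$ is a telescoping sum of $2q$ terms $\log|\rho_1|$.
It follows that $M\phi(X(\ell)) = \psi(\ell)-\psi(\ell^*)$ for a determinantal function $\psi$.
It remains to complete the submersion $\ell \mapsto (v,t)$ to coordinates $(v,t,w)$.
\end{proof}

\subsection{Leaky ReLU networks and higher input dimensions}
\label{section_variants}

The masks and the sixth layer were needed only to hide the inputs outside of the marked intervals.
If we are free to choose the inputs, we can do without them.
Then, the construction also works for the leaky ReLU activation $\max\{x,\varsigma x\}$.

\begin{corollary}
	There is a fully connected architecture with five hidden layers such that, for every $\varsigma \in [0,1)$, there is a nonempty open set of data sets for which gradient descent on the empirical loss, with any sufficiently small stepsize, converges to a saddle point from a nonempty open set of initial values.
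\end{corollary}

\begin{proof}
	For the leaky activation, the $j$-th entry of the map in Lemma \ref{switch_lemma} becomes
\begin{equation*}
	\varsigma\sum_m a_mp_m + (1-\varsigma)\sum_{m \colon p_m>0 \text{ on } C_j} a_mp_m.
\end{equation*}
This map is still bijective.
Indeed, the differences of consecutive entries determine the coefficients of all bases but the first, and the first entry determines the remaining ones.

In the proof of Proposition \ref{determinantal_prop}, keep only the switching neurons and the storing neurons in the layers 2 and 4.
Let the output be $\Phi(\zeta)$ with $\Phi(\zeta) = \eta+\zeta-y$ on each $J_y$.
Then, $\NNfct = \alpha_{i,j}^+$ on each marked $S_{i,j}$, and Steps 3 and 4 apply with $c$, $\varphi_y^-$, and $\kappa_y$ omitted.
Take two distinct inputs in the interior of each marked $S_{i,j}$.
The vector of outputs at these inputs is an analytic immersion of $(u,z)$, which is all that the proof of Lemma \ref{open_set_of_targets} uses in the empirical case.
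By the implicit function theorem, the existence of a point $u^\circ$ with \eqref{reduced_conditions} is an open condition in the inputs and labels jointly.
We conclude as in the proof of Theorem \ref{intro_saddle_thrm}.
\end{proof}

\begin{corollary}
	Let $k \geq 2$ and let $\mu$ have a continuous positive density on $[0,1]^k$.
Then, the conclusion of Theorem \ref{intro_saddle_thrm} holds, with an open set $\U \subseteq C([0,1]^k,\R)$, for all ReLU architectures with input dimension $k$, scalar output, and at least seven hidden layers of width at least $N$.
\end{corollary}

\begin{proof}
	The construction in Proposition \ref{determinantal_prop} works unchanged on the domain $[-1,2]$, with the intervals $I_i$ still contained in $(0,1)$.
Put a hidden layer in front that stores $x_1$ in one neuron and whose other neurons are inactive.
For nearby networks, the stored value is an increasing affine function of $x_1+\sum_{l \geq 2}a_lx_l$, where $a = (a_2,\dots,a_k)$ is small and can be varied freely.
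We absorb this affine function into the $\lambda_i$ and obtain
\begin{equation*}
	\NNfct(x) = H\big(u,\norm{v}^2+Q(t)\big)\Big(x_1+\sum_{l \geq 2}a_lx_l\Big).
\end{equation*}
Now, regard $a$ as a part of $u$.
Integrating over $x_1$ first, we get the same formulas for the derivatives of $\Red$ as in the proof of Lemma \ref{open_set_of_targets}.
At $0$, the derivatives of the family with respect to the $a_l$ are the functions $x_l \, H(0)'(x_1)$.
They are linearly independent modulo functions of $x_1$, so the Gram matrix in that proof remains positive definite.
The rest of the argument is unchanged.
\end{proof}


\end{document}
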